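# Noise Isolation for Estimating Arbitrary Latent Causal Structure from Logarithmically Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many samples are needed to learn a linear non-Gaussian causal model whose latent variables may occur anywhere. They may cause one another, be caused by observed variables, lie on cycles, outnumber the $p$ observed variables, and have no pure children. We prove that the graph, including the number of latent variables, can be recovered up to distributional equivalence from $O(\lambda^{-2}\log p)$ samples, where $\lambda$ is a faithfulness margin. This rate is optimal even without latent variables. The algorithm runs in polynomial time when out-degrees are bounded. We require that each noise explain a fixed share of the variance of some observed variable, that distinct noises have separated effect vectors, and that the noises be uniformly non-Gaussian with a fixed number of bounded moments. The main tool, *noise isolation*, is an overcomplete tensor decomposition that tolerates a constant error in every entry, whatever the dimension.

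## 1. Introduction

In many studies the causes of interest are not measured. One then wants to know how many latent variables there are and how they are related to each other and to the measurements. For linear models, two lines of work address this problem.

The first tests constraints on small sets of observed variables. Rank constraints locate latent variables in measurement models and in some more general graphs (Silva et al., 2006; Dong et al., 2024). The Generalized Independent Noise (GIN) condition of Xie et al. (2024) also orients edges between latent variables and recovers latent hierarchies. Their method requires pure children and forbids edges from observed to latent variables. Jin et al. (2024) allow such edges but still need pure children.

The second line starts from overcomplete independent component analysis (ICA), in which the mixing matrix is identifiable (Eriksson and Koivunen, 2004; Hoyer et al., 2008). Adams et al. (2021) determined which acyclic graphs are identifiable from this matrix. Dai et al. (2026) characterized distributional equivalence for arbitrary latent structure and cycles, and they reconstruct the equivalence class from the output of overcomplete ICA. These results do not bound the sample size. Schkoda et al. (2024) and Cai and Hara (2026) replace ICA by recursions on cumulants, but only for latent variables without parents.

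High-dimensional guarantees are known for fully observed models (Wang and Drton, 2020), for relations among the observed variables (Colombo et al., 2012), and for latent trees (Choi et al., 2011). Provable methods for overcomplete ICA (Goyal et al., 2014) control errors in matrix norms and use polynomially many samples in $p$.

Can an arbitrary latent structure be learned from as few samples as a fully observed one? The difficulty is that $O(\log p)$ samples determine each moment only to constant accuracy. Restricting attention to a few observed variables does not remove it, because long paths make even one observed variable depend on an unbounded number of noises.

Our approach uses the fact that only boundedly many noises can have a *large* effect on one variable. We separate these algebraically. The others are damped by a high power and then subtracted, using estimates obtained at the variables where they are large. Carried out at all variables simultaneously, this step halves the worst error. Our contributions are the following.

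1. We give an overcomplete tensor decomposition that is stable in the entrywise norm, with constants independent of the dimension (Theorem 1).
2. We recover the number of latent variables and every column of the mixing matrix, with entrywise error $O(\sqrt{\log p/N})$ from $N$ samples. No sparsity is needed (Theorem 3).
3. We recover the equivalence class from $O(\lambda^{-2}\log p)$ samples (Theorem 4), which is optimal (Proposition 2). Under the conditions of Adams et al. (2021) we recover the graph itself (Corollary 1).

To our knowledge, this is the first finite-sample guarantee for learning linear non-Gaussian models with unrestricted placement of latent variables. The results are theoretical, and the constants are very large.

Section 2 sets up the model. Section 3 develops noise isolation, and Section 4 applies it to structure learning. Section 5 discusses limitations. Proofs are in the Appendix.

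## 2. Background

### 2.1 Notation

Let $\mathcal G$ be a directed graph, possibly cyclic, on $\mathbf V=\mathbf X\cup\mathbf L$. The set $\mathbf X$ contains the $p\ge2$ observed variables, $\mathbf L$ contains the latent ones, and $n=|\mathbf V|$ is unknown. The *family* of $v$ is $\mathrm{Fa}(v)=\{v\}\cup\mathrm{Ch}(v)$, where $\mathrm{Ch}(v)$ is the set of its children. For a set $Q$, $\mathrm{Fa}(Q)$ is the union of the families of its members.

We write $e_x$ for a coordinate vector. For vectors $u,u'$ and a matrix $K$, let
$$\operatorname{dist}(u,u')=\min\{\|u-u'\|_\infty,\|u+u'\|_\infty\},\qquad \sigma(K)=\min_{\|z\|_1=1}\|Kz\|_\infty .$$
For a polynomial $P$, $\|P\|_1$ is the sum of the absolute values of its coefficients. Running times count arithmetic operations.

### 2.2 Linear Non-Gaussian Causal Model

The variables satisfy $V=BV+S\varepsilon$. Here $B_{v'v}\neq0$ only if $v\to v'$, the matrix $I-B$ is invertible, and $S$ is a positive diagonal matrix. The noises $\varepsilon_v$ are independent and non-Gaussian, with mean zero and variance one. With $W=S^{-1}(I-B)$, the observed vector is
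$$X=A\varepsilon,\qquad A=(W^{-1})_{\mathbf X,\mathbf V}.$$
The column $a_v$ of $A$ lists the total effects of $\varepsilon_v$, and $u_v=a_v/\|a_v\|_\infty$ is its *direction*. Units are chosen so that $\operatorname{Var}(X_x)=\sum_v a_{xv}^2\le1$ for every $x$.

**Definition 1 (Generic Rank).** For $Y\subseteq\mathbf V$ and $Z\subseteq\mathbf X$, let $r(Y,Z)$ be the rank of the vectors $a_v$ ($v\in Y$) and $e_x$ ($x\in Z$) for generic parameters. Write $r(Y)=r(Y,\emptyset)$. The pair $(Y,Z)$ is *free* if $r(Y,Z)=|Y|+|Z|$. The *closure* of $Y$ is $\operatorname{cl}(Y)=\{v:r(Y\cup\{v\})=r(Y)\}$, and $Y$ is *closed* if it equals its closure.

**Definition 2 (Equivalence).** Two graphs on the same observed variables are *equivalent* if some bijection $\pi$ between their vertex sets satisfies $r(Y,Z)=r'(\pi(Y),Z)$ for all $Y,Z$.

The generic rank of the submatrix $A_{Z,Y}$ is $r(Y,\mathbf X\setminus Z)-|\mathbf X\setminus Z|$. Equivalence therefore says that all submatrices have the same generic ranks after a permutation of the columns.

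A graph is *irreducible* if every nonempty set of latent variables has at least two children outside it. Dai et al. (2026, Propositions 1–2 and Lemma 3) show that every graph can be reduced to an irreducible one without changing its set of observed distributions. They also show that two irreducible graphs have the same set of observed distributions exactly when they are equivalent. The equivalence class is thus the natural target.

## 3. Noise Isolation and Its Stability

### 3.1 From Removing Noises to Isolating One

GIN asks whether a linear combination of some observed variables is independent of a set $\mathbf Z$. This requires the combination to remove every noise that affects $\mathbf Z$, which may be impossible.

**Example 1.** Let $X_1\to X_2$, and let both have a latent parent $L$. The three columns of $A$ are proportional to $(1,b)$, $(1,b')$ and $(0,1)$. Generically, each observed variable is affected by two noises with nonparallel columns, so no GIN condition holds.

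We replace linear combinations by polynomials, and we aim to keep exactly one noise. Let $\varphi$ be the characteristic function of $X$, and let $\psi_v$ be the logarithm of that of $\varepsilon_v$. A centered variable of variance at most one has a characteristic function within $1/2$ of $1$ on $[-1,1]$. Hence, if $k$th moments exist, then for $x\in\mathbf X$ and $|\tau|\le1$,
$$\nabla^k\log\varphi(\tau e_x)=\sum_v \psi_v^{(k)}(\tau a_{xv})\,\|a_v\|_\infty^k\;u_v^{\otimes k}.\tag{1}$$
The use of such derivatives away from the origin follows Yeredor (2000) and Goyal et al. (2014).

For a tensor $T=\sum_v w_vu_v^{\otimes k}$, consider the entries in which one index $x$, the *anchor*, is repeated many times. For $s<k$,
$$T_{x,\dots,x,y_1,\dots,y_s}=\sum_{v:\,u_{xv}\ne0} m_v\,c_{y_1v}\cdots c_{y_sv},\qquad m_v=w_vu_{xv}^k,\quad c_v=u_v/u_{xv}.\tag{2}$$
These are the moments of a signed measure with atoms $c_v$. Noises with a small effect on the anchor contribute little to them.

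Throughout, $\beta,\delta\in(0,1]$, and
$$q=\lceil16/\beta^2\rceil,\qquad H=(100/\delta)^q,\qquad k=2\lceil6\log_2H\rceil .\tag{3}$$
None of these numbers depends on $p$ or $n$.

### 3.2 Isolating One Noise among Few

If there are at most $q$ atoms, a polynomial that vanishes at all but one of them reveals the remaining one. This is the idea of Prony's method. The next lemma makes it quantitative without a lower bound on the masses.

**Lemma 1 (Local Isolation).** Consider at most $q$ points $c_v\in[-4,4]^p$ at pairwise $\ell_\infty$-distance at least $\delta/2$, with real masses $|m_v|\le\Gamma$. Let $0<\xi\le\Gamma$. Suppose a linear functional $\mathcal L$ satisfies
$$\Big|\mathcal L(g)-\sum_vm_vg(c_v)\Big|\le\xi$$
for every monomial $g$ of degree less than $2q$. In time $(pH\Gamma/\xi)^{O(q)}$ one can compute a list of pairs $(\hat m,\hat c)$ with $|\hat m|\ge H^8\xi$ such that:

1. each pair is *attached* to some $v$, meaning that $|\hat m-m_v|\le H^5\xi$ and $|\hat m|\,\|\hat c-c_v\|_\infty\le H^5\xi$;
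2. each $v$ with $|m_v|\ge2H^8\xi$ has a pair attached to it.

### 3.3 Isolating One Noise among Arbitrarily Many

At a given anchor, the weak noises contribute a small multiple of the *largest* weight in the tensor. This bias can hide a noise with a smaller weight, and more samples do not reduce it. Algorithm 1 removes it by subtracting the current estimates of the weak noises.

**Algorithm 1: IsolateNoises**$(\hat T,\Gamma,\eta)$

Start with an empty list of pairs $(\hat w,\hat u)$ and $D=\Gamma$. While $D\ge H^{11}\eta$, set $\xi=2H^{-11}D$ and do the following.

1. For each anchor $x$, subtract from $\hat T$ all listed terms $\hat w\hat u^{\otimes k}$ with $|\hat u_x|<1/4$. Let $\mathcal L_x(c_{y_1}\cdots c_{y_s})$ be the $(x,\dots,x,y_1,\dots,y_s)$ entry of the result.
2. Apply Lemma 1 to each $\mathcal L_x$, and keep the pairs with $\|\hat c\|_\infty\le1+H^{-3}$.
3. For each kept pair, put $\hat w=\hat m\|\hat c\|_\infty^k$ and $\rho=H^5\xi/|\hat m|$. Obtain $\hat u$ by moving each entry of $\hat c/\|\hat c\|_\infty$ toward zero by $2\rho$, stopping at zero.
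4. Replace the list by a maximal subset of these new pairs whose vectors are at pairwise $\operatorname{dist}$ greater than $\delta/2$. Halve $D$.

Return the list.

**Theorem 1 (Dimension-Free Stability).** Let $u_1,\dots,u_n\in\mathbb R^p$ satisfy
$$\|u_v\|_\infty=1,\qquad \sum_vu_{xv}^2\le\beta^{-2}\ \text{ for all }x,\qquad \operatorname{dist}(u_v,u_{v'})\ge\delta\ \text{ for }v\ne v'.$$
Let $T=\sum_vw_vu_v^{\otimes k}$ with real weights $|w_v|\le\Gamma$. Suppose every entry of $\hat T-T$ has absolute value at most $\eta$, where $0<\eta\le\Gamma$.

Then Algorithm 1 runs in time $(pH\Gamma/\eta)^{O(q)}$. Its output can be indexed as $(\hat w_v,\hat u_v)_{v\in J}$, where $J$ contains every $v$ with $|w_v|>H^{11}\eta$, and for $v\in J$,
$$|\hat w_v-w_v|\le H^{11}\eta,\qquad |\hat w_v|\operatorname{dist}(\hat u_v,u_v)\le H^{11}\eta .$$

The vectors may be dense, the weights may have either sign, and $n$ may exceed $p$. The shrinkage in step 3 ensures $|\hat u_{xv}|\le|u_{xv}|$. This prevents the $n$ estimation errors from accumulating at an anchor.

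High powers are also used to single out components by Barak et al. (2015), whose error is measured in a spectral-type norm. Alternating estimation with subtraction is familiar from sparse Fourier algorithms (Hassanieh et al., 2012).

## 4. Noise Isolation for Estimating Latent Causal Structure

### 4.1 Conditions for Estimation

**Condition 1 (Visibility).** $\|a_v\|_\infty\ge\beta$ for every $v$.

**Condition 2 (Separation).** $\operatorname{dist}(u_v,u_{v'})\ge\delta$ for $v\neq v'$.

**Condition 3 (Non-Gaussianity).** With $k$ as in (3), every noise satisfies $\mathbb E|\varepsilon_v|^{2k}\le M^{2k}$ and has Kolmogorov distance at least $\nu>0$ from the standard normal law.

**Condition 4 (Faithfulness Margin).** Every vertex has at most $d$ children, where $d\ge1$. For every free pair $(Y,Z)$ with $|Z|\le1$ and $1\le|Y|+|Z|\le d+2$, the matrix with columns $u_v$ ($v\in Y$) and $e_x$ ($x\in Z$) has $\sigma\ge\lambda>0$.

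These conditions exclude no irreducible graph. With generic coefficients and non-Gaussian noises having all moments, they hold for some values of the constants. Condition 4 concerns whole columns, so the effect along a long path may be arbitrarily small. In particular, the constants need not deteriorate as the graph grows.

**Proposition 1 (Uniform Constants).** Fix $\Delta$ and $h$. There are $\beta,\delta,\lambda,\kappa>0$ with the following property. Let $\mathcal G$ be any irreducible acyclic graph of maximum degree at most $\Delta$ in which no directed path has more than $h$ consecutive latent vertices. Then, with $S=I/3$, Conditions 1, 2 and 4 hold with $d=\Delta$ throughout a cube of side $\kappa$ in the space of edge coefficients.

**Example 2.** Take a chain $X_1\to\cdots\to X_p$ and give each consecutive pair two latent parents of its own. There are $2p-2$ latent variables, none with a pure child, and $X_p$ depends on every noise. Proposition 1 applies with the same constants for all $p$.

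### 4.2 Identification Criteria

The next theorem converts ranks into edges.

**Theorem 2 (Identifying Families).** Let $F\subseteq\mathbf V$ be closed.

1. The number of latent variables $l$ with $\mathrm{Fa}(l)\subseteq F$ is $|F|-r(F)$.
2. An observed variable $x$ has $\mathrm{Fa}(x)\subseteq F$ if and only if $r(F,\{x\})=r(F)$.

Moreover, adding edges so that every family is replaced by its closure does not change $r$.

This theorem is essentially classical matroid theory (Mason, 1972; Ingleton and Piff, 1973), which Dai et al. (2026) brought to causal discovery. We include a short proof. What matters here is that the closures of the families can be found by testing at most $d+2$ columns at a time, for which entrywise accuracy is enough.

### 4.3 Structure Identification

#### 4.3.1 Phase I: Locating the Noises

**Lemma 2 (Uniform Signal).** There is $\gamma=\gamma(\beta,\delta,M,\nu)\in(0,1]$ such that Condition 3 implies $\max_{|s|\le\beta}|\psi_v^{(k)}(s)|\ge\gamma$.

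For a target accuracy $0<\theta\le\delta/8$, put
$$\Gamma=\big(2M(k+1)^2\big)^{k+1},\qquad w_0=\gamma\beta^k/4,\qquad \eta=\theta w_0/(2H^{11}).$$

**Algorithm 2: LocateNoises**

1. For each $x\in\mathbf X$ and each $\tau$ in a grid of mesh $\gamma/(2\Gamma)$ in $[-1,1]$, estimate the tensor (1) by substituting median-of-means estimates of the derivatives of $\varphi$. Compute only the entries that Algorithm 1 reads.
2. Run Algorithm 1 on the real and imaginary parts of each estimate. Collect all $\hat u$ with $|\hat w|\ge w_0/2$.
3. Return a maximal subset of these vectors at pairwise $\operatorname{dist}$ greater than $\delta/2$.

**Theorem 3 (Recovering the Mixing Matrix).** Assume Conditions 1–3, and let $0<\alpha<1$. There is an absolute constant $C_0$ such that, given
$$N\ge\frac{(kM/\beta)^{C_0k}}{\gamma^2\theta^2}\,\log\frac{p}{\gamma\alpha}$$
independent samples, the following holds with probability at least $1-\alpha$. Algorithm 2 returns exactly $n$ vectors, which can be labeled so that $\operatorname{dist}(\hat u_v,u_v)\le\theta$ for all $v$. Its running time is $N(p/\theta)^{O(\beta^{-2})}$ times a constant depending on $\beta,\delta,M,\nu$.

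In particular, the number $n-p$ of latent variables is found with no restriction on degrees.

#### 4.3.2 Phase II: Inferring the Causal Structure

**Algorithm 3: InferStructure**

1. For $|Z|\le1$ and $|Y|+|Z|\le d+2$, declare $(Y,Z)$ free if the matrix with columns $\hat u_v$ ($v\in Y$) and $e_x$ ($x\in Z$) has $\sigma>\lambda/2$. From the answers, list the closed sets of rank at most $d+1$.
2. In order of increasing rank, compute
$$\mu(F)=|F|-r(F)-\sum_{F'\subsetneq F,\ F'\text{ closed}}\mu(F').$$
Create $\mu(F)$ latent variables $l$, each with $F_l=F$.
3. For each observed $x$, let $F_x$ be the smallest listed set with $r(F_x,\{x\})=r(F_x)$.
4. By bipartite matching, find a bijection $\pi$ from the variables to the columns with $\pi(v)\in F_v$. Return the graph $\hat{\mathcal G}$ with $v\to v'$ whenever $v'\ne v$ and $\pi(v')\in F_v$.

**Example 3.** In Example 1, the set of all three columns has rank two, so one latent variable is created. The set $F_{X_2}$ is a single column and $F_{X_1}$ contains all three. The output has $X_1\to X_2$ and no edge out of $X_2$. It also has the edge $X_1\to L$, which the observed distribution cannot rule out when cycles are allowed.

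#### 4.3.3 Summary of Identification

**Theorem 4 (Learning Arbitrary Latent Structure).** There is a constant $C=C(\beta,\delta,M,\nu)$ with the following property. Consider any linear non-Gaussian model, cyclic or acyclic, that satisfies Conditions 1–4. Given
$$N\ge C\,\lambda^{-2}\log(p/\alpha)$$
samples, Algorithm 2 with $\theta=\delta\lambda/8$, followed by Algorithm 3, returns a graph equivalent to $\mathcal G$ with probability at least $1-\alpha$. The running time is $CN\,(p/(\beta\lambda))^{O(d+\beta^{-2})}$.

The other members of the equivalence class can be listed from $\hat{\mathcal G}$ by the traversal of Dai et al. (2026). Under the bottleneck and strong non-redundancy conditions of Adams et al. (2021), restated below, no traversal is needed.

**Corollary 1 (Exact Recovery).** Suppose in addition that $\mathcal G$ is acyclic and that:

1. for every $v$, $\mathrm{Ch}(v)$ is the unique smallest vertex set meeting all directed paths from $\mathrm{Ch}(v)$ to $\mathbf X$;
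2. no latent $l$ has $\mathrm{Ch}(l)\subseteq\mathrm{Fa}(v)$ for some $v\ne l$.

Then, with probability at least $1-\alpha$, $\hat{\mathcal G}=\mathcal G$ up to the names of the latent variables.

A standard argument shows that the rate cannot be improved.

**Proposition 2 (Optimality).** Let $p\ge8$, $\beta\le1/2$ and $\lambda\le1/(2d+4)$. Suppose the standardized logistic law satisfies Condition 3. Any method that recovers the equivalence class with probability at least $2/3$ for all models satisfying Conditions 1–4 needs $N\ge c\lambda^{-2}\log p$, where $c>0$ is absolute. This holds even if the graph is known to be acyclic and to have no latent variables.

## 5. Conclusion

For fixed visibility, separation and noise constants, learning a linear non-Gaussian model with arbitrary latent structure takes $\Theta(\lambda^{-2}\log p)$ samples. Pure children, the measurement assumption, acyclicity and prior knowledge of the number of latent variables are all unnecessary for this rate.

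Three limitations remain. First, the sample constant is exponential in $\beta^{-2}$, up to logarithmic factors in the exponent, and the algorithms are not practical as stated. Some exponential dependence is to be expected from the lower bounds of Anderson et al. (2014) for ICA with many sources in low dimension. Second, we require $O(\beta^{-2}\log(2/\delta))$ moments, whereas GIN needs only two. Third, the exponent of the running time grows with $d$ and $\beta^{-2}$. Reducing these costs is a natural next step.

## Appendix. Proofs

### Proof of Lemma 1

Call a polynomial *admissible* if it is a product of at most $q-1$ factors $(c_y-s)/(s'-s)$ with $s,s'\in[-4,4]$ and $|s'-s|\ge\delta/4$. Each factor has coefficient norm at most $20/\delta$. On the cube $[-4,4]^p$ it is bounded by $32/\delta$ and is $(4/\delta)$-Lipschitz in $\ell_\infty$. Hence an admissible $P$ has $\|P\|_1\le H/5$ and is $H$-Lipschitz on the cube.

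For each atom $v$ there is an admissible $E_v$ that equals one at $c_v$ and zero at the other atoms. Indeed, for each $v'\ne v$, take a coordinate $y$ with $|c_{yv}-c_{yv'}|\ge\delta/2$, and set $s=c_{yv'}$ and $s'=c_{yv}$.

*The procedure.* Enumerate the admissible $P$ whose parameters $s,s'$ lie on a grid of mesh $\omega=\xi/(\Gamma H^2)$. Put $\hat m=\mathcal L(P)$, and discard $P$ if $|\hat m|<H^8\xi$. Let $\hat c_y$ be the point of $[-4,4]$ nearest to $\mathcal L(Pc_y)/\hat m$. Output $(\hat m,\hat c)$ if
$$|\mathcal L(P\cdot(c_y-\hat c_y)\cdot g)|\le H^2\xi\quad\text{for all }y\text{ and all monomials }g\text{ of degree}<q,\tag{4}$$
and
$$|\hat m|\,|P(\hat c)-1|\le H^3\xi.\tag{5}$$
All degrees are less than $2q$, and the running time is as claimed.

*Claim 1.* Consider an output pair. Expanding $E_v$ into monomials, (4) gives
$$|\mathcal L(P\cdot(c_y-\hat c_y)\cdot E_v)|\le H^3\xi/5.$$
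The value of $\mathcal L$ here differs from $m_vP(c_v)(c_{yv}-\hat c_y)$ by at most $H^2\xi/5$. Therefore
$$|m_vP(c_v)|\,\|c_v-\hat c\|_\infty\le H^3\xi\qquad\text{for all }v.\tag{6}$$

The sum $\sum_vm_vP(c_v)$ is within $H\xi/5$ of $\hat m$. By (6), the atoms at distance at least $\delta/4$ from $\hat c$ contribute at most $4qH^3\xi/\delta$ to it. Since $|\hat m|\ge H^8\xi$, some atom $v$ is closer than $\delta/4$. It is unique by separation, so
$$|\hat m-m_vP(c_v)|\le H^4\xi .$$
Thus $|\hat m|/2\le|m_vP(c_v)|\le3|\hat m|/2$, and (6) gives $|\hat m|\|c_v-\hat c\|_\infty\le2H^3\xi$.

By (5) and the Lipschitz bound, $|\hat m||P(c_v)-1|\le3H^4\xi$. In particular $P(c_v)\ge1/2$, so $|m_v|\le3|\hat m|$. Finally,
$$|\hat m-m_v|\le H^4\xi+|m_v||P(c_v)-1|\le10H^4\xi\le H^5\xi .$$

*Claim 2.* Let $|m_v|\ge2H^8\xi$, and obtain $P$ by rounding the parameters of $E_v$ to the grid. It is admissible because $\omega\le\delta/8$. On the cube, rounding changes each factor by at most $256\omega/\delta^2$, so $|P-E_v|\le H\omega$. Hence
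$$\sum_{v'}|m_{v'}|\,|P(c_{v'})-E_v(c_{v'})|\le q\Gamma H\omega\le\xi.$$
For every polynomial $f$ of degree at most $q$, it follows that
$$|\mathcal L(Pf)-m_vf(c_v)|\le\xi\Big(\tfrac H5\|f\|_1+\sup_{[-4,4]^p}|f|\Big).\tag{7}$$

Taking $f=1$ and $f=c_y$ gives $|\hat m-m_v|\le H\xi/4$ and $|\hat m|\|\hat c-c_v\|_\infty\le2H\xi$. In particular $|m_v|/2\le|\hat m|\le2|m_v|$, so $P$ is not discarded. Taking $f=(c_y-\hat c_y)g$ bounds the left side of (4) by $(4^qH+H+2\cdot4^q)\xi\le H^2\xi$. The left side of (5) is at most $2H^2\xi+2\xi$. So the pair is output, and it is attached to $v$. ∎

### Proof of Theorem 1

Call a list *$D$-accurate* if it can be indexed by a set $J\subseteq\{1,\dots,n\}$ such that $|w_v|\le D$ for $v\notin J$ and, for $v\in J$,
$$|\hat w_v-w_v|\le D,\qquad |\hat w_v|\operatorname{dist}(\hat u_v,u_v)\le D,$$
$$\operatorname{dist}(\hat u_v,u_v)\le\delta/8,\qquad |\hat u_{yv}|\le|u_{yv}|\ \text{ for all }y .$$
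The empty list is $\Gamma$-accurate. We show that one round turns a $D$-accurate list into a $D/2$-accurate list whenever $D\ge H^{11}\eta$. Since $k$ is even, we may change the sign of any $u_v$ as needed.

*Step 1: the hypotheses of Lemma 1.* Fix an anchor $x$, and let
$$J_x=\{v\in J:|\hat u_{xv}|\ge\tfrac14\}\cup\{v\notin J:|u_{xv}|\ge\tfrac14\}.$$
Every $v\in J_x$ has $|u_{xv}|\ge1/4$. Thus $|J_x|\le q$, and the corresponding atoms in (2) satisfy $c_v\in[-4,4]^p$ and $|m_v|\le\Gamma$. For any norm,
$$\Big\|\frac{c}{\|c\|}-\frac{c'}{\|c'\|}\Big\|\le\frac{2\|c-c'\|}{\|c'\|}.\tag{8}$$
Since $\|c_v\|_\infty\ge1$, the atoms are $\delta/2$-separated. No term with $v\in J_x$ is subtracted at this anchor.

Every $v\notin J_x$ has $|u_{xv}|\le1/2$. Consider its contribution to the entry $(x,\dots,x,y_1,\dots,y_s)$ after subtraction, where $s<2q$. If $v\notin J$, it is at most $D|u_{xv}|^{k-s}$ in absolute value. If $v\in J$, replace the weight and then the $k$ factors one at a time. Since $|\hat u_{yv}|\le|u_{yv}|\le1$, the contribution is at most
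$$|w_v-\hat w_v|\,|u_{xv}|^{k-s}+k|\hat w_v|\operatorname{dist}(\hat u_v,u_v)\,|u_{xv}|^{k-s-1}\le(k+1)D\,|u_{xv}|^{k-2q}.$$
The total over $v\notin J_x$ is therefore at most
$$(k+1)D\,2^{-(k-2q-2)}\sum_vu_{xv}^2\le(k+1)\,4^{q+1}\beta^{-2}\,2^{-k}D\le H^{-11}D.$$
Here we used $k+1\le\sqrt H$, $4^{q+1}\beta^{-2}\le10^q\le\sqrt H$, and $2^k\ge H^{12}$. The error of $\hat T$ adds at most $\eta\le H^{-11}D$. So Lemma 1 applies to $\mathcal L_x$ with $\xi=2H^{-11}D$.

*Step 2: every kept pair is accurate.* Let a kept pair be attached to $v$. Then $\|\hat c-c_v\|_\infty\le\rho\le H^{-3}$, so both $\|\hat c\|_\infty$ and $\|c_v\|_\infty$ lie within $2H^{-3}$ of one. On this interval, $t^k$ is at most $2$ and its derivative is at most $2k$. Since $w_v=m_v\|c_v\|_\infty^k$,
$$|\hat w-w_v|\le2|\hat m-m_v|+2k|\hat m|\rho\le H^6\xi\le D/2.$$

By (8), $\hat c/\|\hat c\|_\infty$ is within $2\rho$ of $\pm u_v$. After shrinkage, $|\hat u_y|\le|u_{yv}|$ for all $y$, and $\operatorname{dist}(\hat u,u_v)\le4\rho\le\delta/8$. Also $|\hat w|\cdot4\rho\le8H^5\xi\le D/2$.

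*Step 3: no large weight is missed.* Let $|w_v|>D/2$, so that $|w_v|\ge2H^8\xi$. Choose $x$ with $|u_{xv}|=1$. Then $v\in J_x$, $m_v=w_v$ and $\|c_v\|_\infty=1$. Lemma 1 supplies a pair attached to $v$, and this pair is kept.

Vectors attached to the same $v$ are within $\delta/4$ of each other. Vectors attached to different indices are at least $3\delta/4$ apart. The last step of the round thus retains exactly one pair for each index found, and the new list is $D/2$-accurate.

The loop stops with $D<H^{11}\eta$, which gives the stated bounds. For the running time, there are at most $\log_2(\Gamma/\eta)$ rounds, each with $\xi\ge\eta$. Summing the row bounds gives $n\le p/\beta^2$. ∎

### Proof of Theorem 2

The column $W_v$ of $W$ is supported on $\mathrm{Fa}(v)$. By the definition of $A$, we have $AW_x=e_x$ for observed $x$, and the columns $W_l$, $l\in\mathbf L$, form a basis of $\ker A$. The span in Definition 1 is thus the image under $A$ of the span of the coordinate vectors in $Y$ and the columns $W_v$, $v\in\mathbf L\cup Z$. For generic $W$ this gives
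$$r(Y,Z)=|Y|-|\mathbf L|+\operatorname{rank}W_{\mathbf V\setminus Y,\ \mathbf L\cup Z}.\tag{9}$$
The nonzero entries of $W$ are free parameters, so the last rank is a matching number. By König's theorem it equals
$$\min_{Q\subseteq\mathbf L\cup Z}\big(|(\mathbf L\cup Z)\setminus Q|+|\mathrm{Fa}(Q)\setminus Y|\big).\tag{10}$$
In particular, $r(Y)=2$ for all two-element sets $Y$ exactly when $|\mathrm{Fa}(Q)|\ge|Q|+2$ for all nonempty $Q\subseteq\mathbf L$. This is irreducibility, which therefore follows from Conditions 1 and 2.

*Claims 1 and 2.* Let $F$ be closed and $x$ observed. We show that the nonzero columns of $W_{\mathbf V\setminus F,\ \mathbf L\cup\{x\}}$ are independent. Both claims then follow from (9), because column $v$ of this matrix is zero exactly when $\mathrm{Fa}(v)\subseteq F$.

Suppose $Q$ is a minimal dependent set of nonzero columns. By Hall's theorem, its support $R=\mathrm{Fa}(Q)\setminus F$ has at most $|Q|-1$ elements. Remove one member of $Q$, choosing $x$ if it is present. The remaining $|Q|-1$ columns are latent and independent, so they span $\mathbb R^R$. For $y\in R$, some vector in $\ker A$ therefore agrees with $e_y$ outside $F$. Then $a_y$ lies in the span of the columns indexed by $F$, which contradicts closedness.

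*Closing the families.* Adding edges cannot decrease (10). To see that it does not increase, take a minimizer $Q$ for the original graph. Put
$$F=\operatorname{cl}(\mathrm{Fa}(Q)),\qquad Q'=Q\cup\{l\in\mathbf L:\mathrm{Fa}(l)\subseteq F\}.$$
The vectors $W_l$, $l\in Q\cap\mathbf L$, are independent relations among the columns indexed by $\mathrm{Fa}(Q)$. Hence $r(F)\le|\mathrm{Fa}(Q)|-|Q\cap\mathbf L|$. By claim 1,
$$|Q'\setminus Q|=|F|-r(F)-|Q\cap\mathbf L|\ge|F\setminus\mathrm{Fa}(Q)|.$$
All enlarged families of members of $Q'$ lie in $F$. So the value of $Q'$ in (10) for the enlarged graph is at most the value of $Q$ for the original graph. ∎

### Proof of Lemma 2

Otherwise there is a sequence of standardized laws satisfying Condition 3 along which $\max_{|s|\le\beta}|\psi^{(k)}(s)|\to0$. Pass to a weakly convergent subsequence. The moment bound gives uniform integrability of all powers up to $k$. So the limit is standardized, and the first $k$ derivatives of the characteristic functions converge pointwise.

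The limit has $\psi^{(k)}=0$ on $[-\beta,\beta]$. Its characteristic function thus agrees near zero with the exponential of a polynomial. A characteristic function that agrees with an entire function near zero does so everywhere, and Marcinkiewicz's theorem then shows that the limit is normal (Lukacs, 1970, Chapter 7). Weak convergence to the normal law implies convergence in Kolmogorov distance, a contradiction. ∎

### Proof of Theorem 3

*Estimation.* For $b\subseteq\{1,\dots,k\}$, let
$$\varphi_b=\mathbb E\Big[e^{\mathrm i\tau X_x}\prod_{j\in b}\mathrm iX_{y_j}\Big].$$
The $(y_1,\dots,y_k)$ entry of (1) is
$$\sum_{\Pi}(-1)^{|\Pi|-1}(|\Pi|-1)!\prod_{b\in\Pi}\frac{\varphi_b}{\varphi_\emptyset},\tag{11}$$
where $\Pi$ runs over the at most $k^k$ partitions of $\{1,\dots,k\}$. Recall that $|\varphi_\emptyset|\ge1/2$.

Symmetrization, Khintchine's inequality and Minkowski's inequality give
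$$\|X_y\|_{L^{2k}}\le2\sqrt{2k}\,\Big(\sum_va_{yv}^2\|\varepsilon_v\|_{L^{2k}}^2\Big)^{1/2}\le3\sqrt k\,M.$$
So $\varphi_b$ is the mean of a variable of $L^2$-norm at most $(3\sqrt kM)^{|b|}$. It follows that errors of size $\eta'\le1/4$ in all the $\varphi_b$ change (11) by at most $(kM)^{O(k)}\eta'$.

Median-of-means estimates a mean to within $O(s\sqrt{\log(1/\alpha')/N})$ with probability $1-\alpha'$ when the variance is at most $s^2$ (Lugosi and Mendelson, 2019). There are $O(p(p+1)^k\Gamma/\gamma)$ real means to estimate. Since $H^{11}\le2^k$, a union bound shows that the stated $N$ makes every entry of every tensor accurate to within $\eta$, with probability at least $1-\alpha$. We work on this event.

*Decomposition.* Formula (11) for a single noise, at orders $k$ and $k+1$, gives $|\psi_v^{(k)}|\le\Gamma$ and $|\psi_v^{(k+1)}|\le\Gamma$ on $[-1,1]$. Condition 1 gives $\sum_vu_{xv}^2\le\beta^{-2}$. Theorem 1 therefore applies to the real and imaginary parts of (1), with $H^{11}\eta=\theta w_0/2$. Every collected vector has $|\hat w|\ge w_0/2$, so it is within $\theta$ of some $u_v$.

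Conversely, fix $v$ and choose $x$ with $|a_{xv}|\ge\beta$. By Lemma 2 and the bound on $\psi_v^{(k+1)}$, some grid point has $|\psi_v^{(k)}(\tau a_{xv})|\ge\gamma/2$. In the real or the imaginary part of that tensor, $|w_v|\ge w_0$. So $v$ is listed with $|\hat w_v|\ge w_0/2$, and its vector is collected. Since $\theta\le\delta/8$, the last step keeps exactly one vector for each $v$.

The running time follows from Theorem 1, as each of the $O(p\Gamma/\gamma)$ calls reads $p^{O(q)}$ entries. ∎

### Proof of Theorem 4

Condition 4 forces $\lambda\le1$, so $\theta\le\min(\delta,\lambda)/8$ and Theorem 3 applies. The function $\sigma$ is unaffected by the signs of the columns. It changes by at most $\theta$ when every entry changes by at most $\theta$.

For a free pair, the true value of $\sigma$ is at least $\lambda$. For any other pair it is zero, since a rank never exceeds its generic value. So all tests in step 1 of Algorithm 3 are correct. Every closed set of rank at most $d+1$ is the closure of a set $Y$ with $r(Y)=|Y|\le d+1$. The tests therefore determine these closed sets, their ranks, and the values $r(F,\{x\})$.

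The closure of each family has rank at most $d+1$. By claim 1 of Theorem 2 and induction, $\mu(F)$ is the number of latent $l$ with $\operatorname{cl}(\mathrm{Fa}(l))=F$. By claim 2, $F_x=\operatorname{cl}(\mathrm{Fa}(x))$. After naming the created latent variables suitably, $F_v=\operatorname{cl}(\mathrm{Fa}(v))$ for all $v$. A matching $\pi$ exists because $v\in F_v$.

The family of $v$ in $\hat{\mathcal G}$ is $\pi^{-1}(F_v)$. By (9), (10) and the last part of Theorem 2,
$$r_{\hat{\mathcal G}}(Y,Z)=r_{\mathcal G}(\pi(Y),Z)\qquad\text{for all }Y,Z.$$
The graphs are therefore equivalent.

Each value of $\sigma$ is computed by at most $2^{d+2}$ linear programs, one for each sign pattern of $z$. Since $n\le p/\beta^2$, Algorithm 3 takes time $(p/\beta)^{O(d)}$. ∎

### Proof of Corollary 1

By the Lindström–Gessel–Viennot lemma and Menger's theorem, $r(Y)$ is the smallest size of a *cut* for $Y$, that is, a vertex set meeting all directed paths from $Y$ to $\mathbf X$. Paths of length zero are included.

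Fix $v$. Let $Y=\mathrm{Ch}(v)$ if $v$ is latent, and $Y=\mathrm{Fa}(v)$ otherwise. In both cases $\operatorname{cl}(Y)=\operatorname{cl}(\mathrm{Fa}(v))$, and $Y$ is its own unique smallest cut. For observed $v$, this holds because every cut contains $v$, while no path from a child of $v$ passes through $v$.

Suppose $\operatorname{cl}(Y)\setminus\mathrm{Fa}(v)$ is nonempty, and let $y$ be its last element in a causal order. A smallest cut for $Y\cup\{y\}$ has size $|Y|$, so it equals $Y$. Thus every path from $y$ to $\mathbf X$ meets $Y$. It follows that $y$ is latent and that its children lie in $\operatorname{cl}(Y)$. By the choice of $y$, they lie in $\mathrm{Fa}(v)$, contradicting hypothesis 2.

Hence $F_v=\mathrm{Fa}(v)$ for all $v$. A permutation other than the identity with $\pi(v)\in\mathrm{Fa}(v)$ for all $v$ would give a directed cycle. So $\pi$ is the identity and $\hat{\mathcal G}=\mathcal G$. ∎

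### Proof of Proposition 1

Color the edges so that distinct edges within distance $2(h+1)(\Delta+3)$ have different colors. A number of colors depending only on $\Delta$ and $h$ suffices. Assign to the colors fixed, algebraically independent coefficients in $[1/(4\Delta),1/(2\Delta)]$.

Let $\|\cdot\|$ be the maximum absolute row sum. Then $\|B\|\le1/2$ and $\|3A\|\le2$. Define
$$K=B_{\mathbf{XL}}(I-B_{\mathbf{LL}})^{-1},\qquad R=I-B_{\mathbf{XX}}-KB_{\mathbf{LX}}.$$
Block inversion gives $R\,[\,3A,\ I\,]=[\,I,\ K,\ R\,]$, and $\|R\|\le2$.

Each column of $[I,K,R]$ is supported within distance $h+1$ of the vertex that indexes it. Its entries are integer polynomials in the coefficients of the edges within that distance. Split any set of at most $\Delta+2$ columns into connected groups according to overlapping supports. The edges involved in one group have distinct colors, so each group has its generic rank. Different groups have disjoint supports, so the whole set has its generic rank.

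After deleting zero rows, only finitely many such matrices occur over all the graphs in question. Those that come from free pairs therefore have $\sigma\ge\lambda_0$ for a constant $\lambda_0>0$. The corresponding columns of $[3A,I]$ have $\sigma\ge\lambda_0/2$. Normalizing the columns, whose entries are at most $2$ in absolute value, leaves $\sigma\ge\lambda_0/4$. This is Condition 4. By irreducibility, $(Y,\emptyset)$ is free whenever $|Y|\le2$, so the same bounds give Conditions 1 and 2.

Finally, changing each coefficient by at most $\kappa\le1/(6\Delta)$ keeps $\|B\|\le2/3$, and hence $\operatorname{Var}(X_x)\le1$. It changes $(I-B)^{-1}$ by at most $6\Delta\kappa$ in norm. For small $\kappa$, the conditions persist with halved constants. ∎

### Proof of Proposition 2

Use logistic noises, $S=I/2$, and no latent variables. Let $\mathcal G_0$ be the empty graph. For $1\le j\le\lfloor p/2\rfloor$, let $\mathcal G_j$ have the single edge $X_{2j-1}\to X_{2j}$, with coefficient $b=6\lambda\le1$. These graphs are pairwise inequivalent and satisfy Conditions 1–3.

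To check Condition 4, take a combination of the columns of a free pair, with coefficients $z$ and $\ell_\infty$-norm $t$. On the coordinates $(2j-1,2j)$ it uses at most two of $(1,b)$, $(0,1)$ and $(1,0)$. Their coefficients have absolute sum at most $3t/b$. Every other coefficient is at most $t$ in absolute value. So $\|z\|_1\le(3/b+d+2)t\le t/\lambda$.

The logistic log-density has a bounded second derivative. A shift by $s$ therefore costs $O(s^2)$ in Kullback–Leibler divergence. Conditioning on $\varepsilon_{2j-1}$ shows that the divergence of model $j$ from model $0$ is $O(\lambda^2)$. By Fano's inequality, the average probability of identifying $j$ is at most
$$\frac{O(N\lambda^2)+\log2}{\log\lfloor p/2\rfloor}.$$
For this to reach $2/3$ with $p\ge8$, we need $N\ge c\lambda^{-2}\log p$. ∎
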